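# A Square-Root Law for Sparse Signed Combinations of Well-Conditioned Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin bound of Hussain and Shawe-Taylor (2011) for multiple kernel learning (MKL) charges $d\ln(ep/d)$ for choosing $d$ of $p$ base kernels. We study how far this term can be reduced when weights may be negative, the combined kernel is bounded by $R^2$, and the margin is $\gamma$.

For $d\ge6$ and $p\ge16d$, we show that every learner must pay order $\min\{d,\sqrt d\,R/\gamma\}\ln(p/d)$ in the worst case. We prove a matching upper bound when the alignment matrix of the base kernels has sparse eigenvalues bounded away from zero, $p\ge3d^2$, $R^2/\gamma^2\le\min\{d,\ln p\}$, and the sample size exceeds a stated threshold. The price of sparsity is then $\sqrt d\,(R/\gamma)\ln p$.

The upper bound extends to arbitrary kernel families satisfying a compatibility condition. For these families, within a stated parameter range, the optimal exponent of $R/\gamma$ changes from $1$ to $4/3$ at $R^2/\gamma^2=\ln p$.

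## 1 INTRODUCTION

Lanckriet et al. (2004) formulated MKL both for convex combinations of base kernels and for signed combinations that remain positive semidefinite. Srebro and Ben-David (2006) treated the two cases together and obtained a bound additive in the number of kernels $p$ and the margin term. For convex combinations, Cortes et al. (2010) replaced $p$ by a multiplicative $\ln p$; see also Ying and Campbell (2009) and Maurer and Pontil (2012). Sharp rates are known for several methods with nonnegative weights (Koltchinskii and Yuan, 2010; Kloft and Blanchard, 2011).

Hussain and Shawe-Taylor (2011) considered solutions that use only $d\ll p$ kernels. They took a union bound over supports, at a cost of $d\ln(ep/d)$. A second, additive bound in that paper was later corrected to a multiplicative one (Hussain et al., 2011), but the sparse bound was unaffected. It allows signed weights, and to our knowledge it remains the best published bound for sparse signed combinations.

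We show that positive semidefiniteness can reduce the factor $d$ in this counting term to $\sqrt d\,R/\gamma$, and no further. The reduction is proved for well-conditioned base kernels and margins that are not too small. The example showing that it cannot be improved is itself well conditioned.

Section 2 states the results and their limits, and Section 3 gives definitions. Section 4 proves the lower bound and Section 5 the upper bound. Section 6 treats small margins, and Section 7 concludes.

## 2 OUR CONTRIBUTION

Say that a bound has *complexity* $D$ if its estimation error on $m$ examples is of order $\sqrt{D/m}$. Up to logarithms of $m$ and $R/\gamma$, the bound of Hussain and Shawe-Taylor (2011) has complexity $d\ln(ep/d)+R^2/\gamma^2$.

**Lower bound.** For $d\ge6$ and $p\ge16d$, Theorem 1 forces complexity
$$\Omega\Big(\min\{d,\ \sqrt d\,R/\gamma\}\,\ln(p/d)\Big)$$
on every learning algorithm. The whole counting term is therefore necessary when $d\le R^2/\gamma^2$. At constant margin, signed weights cost a factor of order $\sqrt d$ more than convex weights.

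**Upper bound.** Put
$$\theta=\max\Big\{1,\ \Big(\frac{R^2}{\gamma^2\ln p}\Big)^{1/6}\Big\}.\tag{1}$$
Let $\lambda$ be the least $2d$-sparse eigenvalue of the alignment matrix of the base kernels. Theorem 5 gives complexity
$$O\Big(\theta\sqrt{d/\lambda}\;\frac R\gamma\,\ln p+\frac{R^2}{\gamma^2}\Big),$$
with no hidden logarithms. One may compute $\lambda$ on the training sample. One may also use the input distribution, once $m$ exceeds a stated threshold. For constant $\lambda$, $p\ge3d^2$ and $R^2/\gamma^2\le\min\{d,\ln p\}$, the two bounds match.

**General families.** Hussain and Shawe-Taylor (2011) asked for extensions to more general kernel families. Theorem 5 applies to any family that is $(\Gamma,p)$-compatible in the sense of Definition 2, and gives complexity $O(\theta\Gamma(R/\gamma)\ln p+R^2/\gamma^2)$. Theorem 6 shows that this is optimal, including the factor $\theta$, when $\theta R/\gamma\le\Gamma$ and $p\ge C\Gamma^8$.

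Two cases remain open when $d>R^2/\gamma^2$. We do not improve the upper bound for arbitrarily ill-conditioned base kernels. For well-conditioned sparse combinations with $R^2/\gamma^2>\ln p$, our upper and lower complexities differ by the factor $\theta$.

## 3 PRELIMINARIES

The sample $(x_i,y_i)_{i=1}^m$ is drawn independently from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. Each kernel has the form $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$, with $\phi$ a measurable map into a separable Hilbert space. It is *bounded by $R^2$* if $\kappa(x,x)\le R^2$ for all $x$. For a family $\mathcal K$ of kernels, let
$$\mathcal F_{\mathcal K}=\{x\mapsto\langle w,\phi_\kappa(x)\rangle:\ \|w\|\le1,\ \kappa\in\mathcal K\}.$$

Fix $0<\gamma\le R$. Write $\mathrm{err}(f)=\Pr(yf(x)\le0)$ and $\mathrm{err}^\gamma(f)=\Pr(yf(x)<\gamma)$, and let $\widehat{\mathrm{err}}^\gamma$ be the empirical version of the latter. The estimation error is
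$$\mathrm{est}^\gamma(\mathcal K)=\sup_{f\in\mathcal F_{\mathcal K}}\big(\mathrm{err}(f)-\widehat{\mathrm{err}}^\gamma(f)\big).$$
Suprema are assumed measurable. The letters $c,C$ denote positive absolute constants that may change between occurrences. In proofs we rescale so that $R=1$, and write $L=\ln p$.

Given base kernels $\kappa_1,\dots,\kappa_p$, put $\kappa^\eta=\sum_j\eta_j\kappa_j$. The sparse signed family is
$$\mathcal K_d=\Big\{\kappa^\eta:\ \|\eta\|_0\le d,\ \sum_j\eta_j=1,\ \kappa^\eta\text{ is a kernel on }\mathcal X\text{ bounded by }R^2\Big\}.$$

For a probability measure $\mu$ on $\mathcal X$, let $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ refer to $L_2(\mu\times\mu)$.

**Definition 1** (alignment; Cristianini et al., 2001). *The alignment matrix of base kernels of nonzero norm has entries $\langle\kappa_j,\kappa_k\rangle_\mu/(\|\kappa_j\|_\mu\|\kappa_k\|_\mu)$. We write $\lambda$ for the least eigenvalue of any of its principal submatrices of order at most $2d$, and*
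$$B=\max_j\sup_x\frac{\kappa_j(x,x)}{\|\kappa_j\|_\mu}.$$

Our upper bound needs only a weaker property, modelled on the compatibility condition for the Lasso (van de Geer and Bühlmann, 2009).

**Definition 2** (compatibility). *Let $\Gamma\ge1$ and $p\ge3$. A family $\mathcal K$ is $(\Gamma,p)$-compatible under $\mu$ if there are symmetric functions $a_1,\dots,a_p$ with $\|a_j\|_\mu\le1$, called atoms, such that all $\kappa,\kappa'\in\mathcal K$ admit a representation*
$$\kappa-\kappa'=\sum_j\xi_ja_j,\qquad\sum_j|\xi_j|\le\Gamma\|\kappa-\kappa'\|_\mu .$$
*The atoms have height at most $B$ if $|a_j(x,x')|\le B$ and $\int a_j(x,z)^2d\mu(z)\le B$ for all $j,x,x'$.*

**Lemma 1.** *If $\lambda>0$, then $\mathcal K_d$ is $(\sqrt{2d/\lambda},p)$-compatible, with atoms of height at most the $B$ of Definition 1.*

*Proof.* Take $a_j=\kappa_j/\|\kappa_j\|_\mu$. A difference of two members of $\mathcal K_d$ has a $2d$-sparse coefficient vector $\xi$, so
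$$\|\xi\|_1\le\sqrt{2d}\,\|\xi\|_2\le\sqrt{2d/\lambda}\,\|\kappa-\kappa'\|_\mu.$$
Let $\phi$ be a feature map of $a_j$, so that $\|\phi(x)\|^2\le B$ and $|a_j|\le B$. The operator $S=\int\phi\otimes\phi\,d\mu$ has Hilbert–Schmidt norm $\|a_j\|_\mu=1$. Hence $\int a_j(x,z)^2d\mu(z)=\langle\phi(x),S\phi(x)\rangle\le B$. □

Atoms need not be kernels. For example, consider kernels $x^\top Mx'$ on $\mathbb R^q$, where $M\succeq0$ has at most $d$ nonzero entries. Suppose $\mathbb E xx^\top$ has unit diagonal and least eigenvalue $\lambda_0>0$. The atoms $(x_ix'_j+x_jx'_i)/2$ then show that this family is $(\sqrt{2d}/\lambda_0,q^2)$-compatible.

## 4 LOWER BOUND FOR SPARSE SIGNED MKL

We embed many independent parity problems in one sparse signed combination. We first bound their difficulty by a standard Fano-type argument.

Let $b\ge2$, $Q=2^b$ and $\mathcal X_0=\{1,\dots,n\}\times\{0,1\}^b$. For a block $i\le n$ and $v\in\{0,1\}^b$, define
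$$\chi_{i,v}(i',\omega)=\mathbb I(i'=i)(-1)^{v\cdot\omega},$$
extended by zero outside $\mathcal X_0$. Let $\mu$ spread mass $\pi>0$ uniformly over $\mathcal X_0$ and place any remaining mass elsewhere.

For $u=(u_1,\dots,u_n)\in(\{0,1\}^b)^n$, let $\mathcal D_u$ have marginal $\mu$. Its labels are $+1$ outside $\mathcal X_0$, and on $\mathcal X_0$ they satisfy
$$\mathbb E[y\mid x]=\varepsilon\sum_i\chi_{i,u_i}(x),\qquad\varepsilon=\min\Big\{1,\sqrt{\frac{n\ln Q}{8m}}\Big\}.$$

**Lemma 2.** *For every learner $\hat f$ there is a $u$ such that, under $\mathcal D_u$,*
$$\mathbb E\,\mathrm{err}(\hat f)\ge\pi(1-\varepsilon)/2+\pi\varepsilon/8.$$

*Proof.* Draw $u$ uniformly. Let $h=\operatorname{sign}\hat f$, and let $h_i(v)$ be the Fourier coefficients of $h$ on block $i$. By Parseval's identity, $\sum_vh_i(v)^2\le1$.

Let $I$ be the mutual information between $u_i$ and $h$. Condition on the other coordinates of $u$, and compare the sample with one whose labels on block $i$ are fair coins. A label of mean $\pm\varepsilon$ has relative entropy at most $\varepsilon^2$ from a fair coin. Therefore $I\le m\varepsilon^2/n\le\frac18\ln Q$.

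Put $X=h_i(u_i)^2\in[0,1]$. If $u_i$ and $h$ were independent, $X$ would have mean at most $1/Q$. Then $(Q+1)^X\le1+QX$ would have mean at most $2$. The variational formula for relative entropy gives
$$\mathbb EX\le\frac{I+\ln2}{\ln(Q+1)}\le\frac18+\frac{\ln2}{\ln5}<\frac9{16}.$$
Thus $\mathbb Eh_i(u_i)\le3/4$. Finally,
$$\mathrm{err}(\hat f)\ge\frac\pi2\Big(1-\frac\varepsilon n\sum_ih_i(u_i)\Big),$$
and averaging over $u$ proves the claim. □

**Theorem 1.** *Let $d\ge6$, $p\ge16d$, $0<\gamma\le R$, and*
$$D_0=\min\{d,\sqrt d\,R/\gamma\}\ln(p/d).$$
*There are a finite set with uniform measure $\mu$ and at most $p$ rank-one base kernels on it, bounded by $R^2$, with $\lambda\ge1/2$ and $B\le\sqrt d\,R/\gamma$, for which the following holds. For every $m$ and every learner $\hat f$, some distribution with marginal $\mu$ satisfies*
$$\mathbb E\,\mathrm{err}(\hat f)-\inf_{f\in\mathcal F_{\mathcal K_d}}\mathrm{err}^\gamma(f)\ \ge\ \frac18\min\Big\{1,\sqrt{\frac{D_0}{84m}}\Big\}.$$
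*When $m\le D_0/84$, the infimum can be taken to be zero. The same lower bound holds for $\mathbb E\,\mathrm{est}^\gamma(\mathcal K_d)$ under some distribution with marginal $\mu$.*

*Proof.* **Parameters.** Put $g=\min\{\lfloor\gamma^{-2}\rfloor,\lfloor d/6\rfloor\}$, so that $g\ge\min\{\gamma^{-2},d\}/12$. Let $k$ be the largest even integer with $g\binom k2\le d$. Then $k\ge4$, and $\binom{k+2}2\le k^2\le\frac83\binom k2$ gives
$$d\le gk^2\le8d/3.$$
Let $Q$ be the largest power of two with $dQ^2\le p$. Then $Q\ge4$ and $Q^3\ge4Q^2>p/d$. Take $\mathcal X=\mathcal X_0$ with $n=gk$ blocks. We have
$$n\ln Q\ge\tfrac13\sqrt{gd}\,\ln(p/d)\ge D_0/(3\sqrt{12}).\tag{2}$$

**Base kernels.** Divide the blocks into $g$ groups of size $k$, and divide each group into two equal halves. For every pair $i<i'$ in the same group and all $v,v'$, put
$$\psi=\begin{cases}\chi_{i,v}+\chi_{i',v'}&\text{if }i,i'\text{ lie in different halves},\\ \chi_{i,v}-\chi_{i',v'}&\text{if they lie in the same half}.\end{cases}$$
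There are $N_+=gk^2/4$ pairs of the first kind and $N_-=N_+-gk/2$ of the second. The base kernels are $\psi\otimes\psi$ in the first case and $\beta\,\psi\otimes\psi$ in the second, where $\beta=N_-/(N_+-1)\in(0,1)$. They are bounded by $1$, and there are $g\binom k2Q^2\le p$ of them.

**Conditioning.** The functions $\chi_{i,v}\otimes\chi_{i',v'}$ are orthogonal and have equal norms. Each base kernel has four nonzero coefficients in this system, all of the same magnitude. Its two off-diagonal terms occur in no other base kernel. Consequently
$$\|\kappa^\eta\|_\mu^2\ge\tfrac12\sum_j\eta_j^2\|\kappa_j\|_\mu^2\quad\text{for every }\eta,$$
so $\lambda\ge1/2$. Also $\|\psi\otimes\psi\|_\mu=2/n$, whence $B=gk/2\le\sqrt{gd}\le\sqrt d/\gamma$.

**The combination.** Fix $u$ and abbreviate $\chi_i=\chi_{i,u_i}$. Let $F_t$ be the sum of the $\chi_i$ in group $t$. Summing over pairs in that group,
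$$\sum_{\text{different halves}}(\chi_i+\chi_{i'})^{\otimes2}-\sum_{\text{same half}}(\chi_i-\chi_{i'})^{\otimes2}=F_t\otimes F_t.\tag{3}$$
Indeed, each off-diagonal term has coefficient $1$, and each diagonal term has coefficient $k/2-(k/2-1)=1$.

Thus $\sum_tF_t\otimes F_t$ is a combination of at most $d$ base kernels, with weights $1$ and $-1/\beta$. The weights sum to $N_+-N_-/\beta=1$. The combination is a kernel with unit diagonal, so it belongs to $\mathcal K_d$.

Since $g\gamma^2\le1$, the function $f_u=\gamma\sum_tF_t$ belongs to $\mathcal F_{\mathcal K_d}$. Under $\mathcal D_u$ it has $\mathrm{err}^\gamma(f_u)=(1-\varepsilon)/2$. Lemma 2 with $\pi=1$, together with (2), gives the stated inequality. If $m\le D_0/84$, then $\varepsilon=1$.

For the last assertion, let $\hat f$ minimize $\widehat{\mathrm{err}}^\gamma$ over $\mathcal F_{\mathcal K_d}$. Then $\mathrm{err}(\hat f)\le\widehat{\mathrm{err}}^\gamma(f_u)+\mathrm{est}^\gamma(\mathcal K_d)$, and we take expectations. □

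At $\gamma=R$, Theorem 1 gives complexity $\Omega(\sqrt d\ln(p/d))$, whereas convex combinations have complexity $O(\ln p)$ (Cortes et al., 2010). Now take $\ln(p/d)$ of order $d$ and $m$ of order $d^{3/2}$. The estimation error stays bounded away from zero. Hence no bound for $\mathcal K_d$ can have the fully additive complexity $\ln p+d+R^2/\gamma^2$, even up to powers of $\ln m$.

## 5 SQUARE-ROOT RADEMACHER COMPLEXITY BOUND

Like Srebro and Ben-David (2006), we begin by covering the kernel family. Within each cell of the cover we use a Rademacher chaos, as in Ying and Campbell (2009). The chaos argument alone gives complexity $\Gamma(R^2/\gamma^2)\ln p$. The better margin dependence comes from a covering estimate that exploits positive semidefiniteness.

We first state the known results that we use. For independent uniform signs $\sigma_i$, write
$$\hat R_m(\mathcal G)=\mathbb E_\sigma\sup_{h\in\mathcal G}\frac2m\sum_i\sigma_ih(x_i,y_i).$$

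**Theorem 2** (Bartlett and Mendelson, 2002, in its now standard form). *Let $\mathcal G$ be a class of $[0,1]$-valued functions. With probability at least $1-\delta$, every $h\in\mathcal G$ has mean at most its empirical mean plus*
$$\hat R_m(\mathcal G)+3\sqrt{\ln(2/\delta)/(2m)}.$$
*The same is true with $\mathbb E\hat R_m(\mathcal G)$ in place of $\hat R_m(\mathcal G)$.*

**Theorem 3** (Hussain et al., 2011). *For classes $\mathcal G_1,\dots,\mathcal G_M$ of $[0,1]$-valued functions,*
$$\hat R_m\Big(\bigcup_l\mathcal G_l\Big)\le\max_l\hat R_m(\mathcal G_l)+\sqrt{8\ln M/m}.$$

**Theorem 4** (classical inequalities).

1. (Sudakov; see Ledoux and Talagrand, 1991.) *If a finite Euclidean set $T$ has pairwise distances at least $\epsilon$ and $G$ is standard Gaussian, then $\mathbb E\max_{t\in T}\langle G,t\rangle\ge c\epsilon\sqrt{\ln|T|}$.*
2. (Araki and Yamagami, 1981.) *Matrices $U,V$ of the same shape satisfy $\|(UU^\top)^{1/2}-(VV^\top)^{1/2}\|_F\le\sqrt2\|U-V\|_F$.*
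3. (Bonami, 1970.) *A polynomial $P$ of degree two in independent uniform signs satisfies $\|P\|_q\le(q-1)\|P\|_2$ for $q\ge2$.*
4. (Giné et al., 2000, with the decoupling inequality of de la Peña and Montgomery-Smith, 1995.) *Let $Z_i$ be i.i.d. and let $h$ be symmetric, with $|h|\le B$ and $\mathbb Eh(Z_1,Z_2)^2\le1$. Suppose that $\mathbb Eh(z,Z_1)=0$ and $\mathbb Eh(z,Z_1)^2\le B$ for all $z$. Then for $t\ge1$,*
$$\Pr\Big(\frac1m\Big|\sum_{i\ne i'}h(Z_i,Z_{i'})\Big|>C\big(t+Bt^2/m\big)\Big)\le Ce^{-t}.$$

The main step is a minoration for positive semidefinite quadratic forms. Minorations for general Gaussian chaos were studied by Talagrand (1992). Here positivity and the trace bound permit a direct reduction to the linear case.

**Lemma 3.** *Let $0<\epsilon\le1$ and $n\ge N=\lceil4/\epsilon^2\rceil$. Let $\mathcal P$ be a finite set of positive semidefinite $n\times n$ matrices with trace at most $1$ and pairwise Frobenius distances greater than $\epsilon$. If $G$ is a standard Gaussian $n\times N$ matrix, then*
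$$\epsilon^2\ln|\mathcal P|\le C\,\mathbb E\max_{K\in\mathcal P}\operatorname{tr}(G^\top KG).$$

*Proof.* Let the columns of $O_K$ be $N$ leading orthonormal eigenvectors of $K$, and put $U_K=KO_K$. Then $K_N=(U_KU_K^\top)^{1/2}$ is the truncation of $K$ to these eigenvectors.

If the $N$ leading eigenvalues sum to $\tau$, each remaining eigenvalue is at most $\tau/N$. Hence
$$\|K-K_N\|_F^2\le\frac{\tau(1-\tau)}N\le\frac{\epsilon^2}{16}.$$
The matrices $K_N$ are therefore $\epsilon/2$-separated. By Theorem 4(2), the matrices $U_K$ are $\epsilon/(2\sqrt2)$-separated.

Since $\|K^{1/2}O_K\|_F^2=\tau\le1$, we also have
$$\langle G,U_K\rangle=\langle K^{1/2}G,K^{1/2}O_K\rangle\le\sqrt{\operatorname{tr}(G^\top KG)}.$$
Apply Theorem 4(1) to the $U_K$, followed by Jensen's inequality. □

**Lemma 4.** *Let $\mathcal K$ be bounded by $1$ and $(\Gamma,p)$-compatible under $\mu$. For $0<r\le1$, it has an $r$-cover in $\|\cdot\|_\mu$ with centres in $\mathcal K$ whose size $M$ satisfies*
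$$\ln M\le C\Gamma\Big(\frac Lr+\frac{\sqrt L}{r^2}\Big).$$

*Proof.* Fix $0<\epsilon\le1$ and $\kappa_0\in\mathcal K$. Let $\mathcal P\subseteq\mathcal K$ be a finite set within distance $2\epsilon$ of $\kappa_0$, with pairwise distances greater than $\epsilon$. We claim that
$$\ln|\mathcal P|\le C\Gamma\big(L/\epsilon+\sqrt L/\epsilon^2\big).\tag{4}$$

Regard kernels and atoms as integral operators on $L_2(\mu)$. Their Hilbert–Schmidt norms equal $\|\cdot\|_\mu$, and the kernels give positive operators of trace at most $1$. Compress these operators to a finite-dimensional subspace large enough to preserve the finitely many strict separations. Pad with zeros so that the dimension is at least $N=\lceil4/\epsilon^2\rceil\le5/\epsilon^2$.

We obtain matrices as in Lemma 3, each of the form
$$K=K_0+\sum_j\xi_jA_j,\qquad\|\xi\|_1\le2\epsilon\Gamma,\qquad\|A_j\|_F\le1.\tag{5}$$

Put $W=GG^\top-NI$. For a standard normal $\zeta$ and $|t|\le1/4$, we have $\ln\mathbb Ee^{t(\zeta^2-1)}\le2t^2$. Diagonalizing $A_j$ gives $\ln\mathbb Ee^{t\langle A_j,W\rangle}\le2Nt^2$ in the same range. With $t=\min\{1/4,\sqrt{L/N}\}$,
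$$\mathbb E\max_j|\langle A_j,W\rangle|\le\frac{\ln(2p)}t+2Nt\le C(L+\sqrt{NL}).$$

Now
$$\operatorname{tr}(G^\top KG)=N\operatorname{tr}K+\langle K_0,W\rangle+\langle K-K_0,W\rangle,$$
and the middle term has mean zero. Lemma 3 and (5) yield
$$\ln|\mathcal P|\le C\big(\epsilon^{-4}+\Gamma L/\epsilon+\Gamma\sqrt L/\epsilon^2\big).$$
This proves (4) when $\epsilon^{-2}\le\Gamma\sqrt L$.

Otherwise, apply Theorem 4(1) directly to the matrices $K-K_0$. By (5),
$$c\epsilon\sqrt{\ln|\mathcal P|}\le2\epsilon\Gamma\sqrt{2\ln(2p)}.$$
So $\ln|\mathcal P|\le C\Gamma^2L\le C\Gamma\sqrt L/\epsilon^2$, and (4) holds again.

A maximal separated set is a cover. Thus (4) bounds the logarithm of the number of $\epsilon$-balls needed to cover a $2\epsilon$-ball of $\mathcal K$. The whole family lies in one ball of radius $2$. Apply (4) for $\epsilon=1,\frac12,\frac14,\dots$ until $\epsilon\le r$, and sum the geometric series. □

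**Theorem 5.** *Let $\mathcal K$ be a family of kernels bounded by $R^2$. Fix $0<\gamma\le R$, $p\ge3$ and $\delta\in(0,1)$, and define $\theta$ by (1). With probability at least $1-\delta$, every $f\in\mathcal F_{\mathcal K}$ satisfies*
$$\mathrm{err}(f)\le\widehat{\mathrm{err}}^\gamma(f)+C\sqrt{\frac{\theta\,\Gamma\,(R/\gamma)\ln p+R^2/\gamma^2}m}+3\sqrt{\frac{\ln(2/\delta)}{2m}}$$
*in each of the following settings:*

*(a) $\mathcal K$ is $(\Gamma,p)$-compatible under the input distribution, with atoms of height $B\le m/\ln p$.*

*(b) $\mathcal K$ is $(\Gamma,p)$-compatible under the empirical input distribution. Here $\Gamma$ and the atoms may depend on the sample, and no height condition is needed.*

*In particular, for $\mathcal K=\mathcal K_d$ one may take $\Gamma=\sqrt{2d/\lambda}$, with $\lambda$ computed under the corresponding distribution.*

*Proof.* Let $\mu$ be the distribution named in (a) or (b). Take the cover of Lemma 4, with cells $\mathcal K^{(l)}$ and centres $\kappa^{(l)}$.

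The ramp $\ell(t)=\min\{1,(1-t/\gamma)_+\}$ is $1/\gamma$-Lipschitz and lies between $\mathbb I(t\le0)$ and $\mathbb I(t<\gamma)$. Let $\mathcal G_l$ consist of the functions $\ell(yf(x))$ with $f\in\mathcal F_{\mathcal K^{(l)}}$, and put $\mathcal G=\bigcup_l\mathcal G_l$. Define
$$S(a)=\frac1m\sum_{i\ne i'}\sigma_i\sigma_{i'}a(x_i,x_{i'}),\qquad Z=\mathbb E_\sigma\max_j|S(a_j)|.$$

If $K$ is the Gram matrix of $\kappa\in\mathcal K^{(l)}$, compatibility gives
$$\frac1m\sigma^\top K\sigma\le1+S(\kappa^{(l)})+\Gamma r\max_j|S(a_j)|.$$
Moreover $\mathbb E_\sigma S(\kappa^{(l)})=0$. The contraction inequality and Jensen's inequality imply
$$\hat R_m(\mathcal G_l)\le\frac2{\gamma m}\mathbb E_\sigma\sup_{\kappa\in\mathcal K^{(l)}}\sqrt{\sigma^\top K\sigma}\le\frac2\gamma\sqrt{\frac{1+\Gamma rZ}m}.$$
By Theorem 3 and Lemma 4,
$$m\hat R_m(\mathcal G)^2\le C\Big(\frac{1+\Gamma rZ}{\gamma^2}+\frac{\Gamma L}r+\frac{\Gamma\sqrt L}{r^2}\Big).\tag{6}$$

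In setting (b), $\mathbb E_\sigma S(a_j)^2\le2\|a_j\|_\mu^2\le2$. Theorem 4(3) with $q=2L$ gives $Z\le p^{1/q}q\sqrt2\le CL$.

In setting (a), apply Theorem 4(4) to $h((x,\sigma),(x',\sigma'))=\sigma\sigma'a_j(x,x')$. Since $B/m\le1/L$, a union bound gives
$$\Pr\Big(\max_j|S(a_j)|>C(L+v)^2/L\Big)\le Ce^{-v}\qquad(v\ge0).$$
Integrating gives $\mathbb EZ\le CL$.

Choose $r=\gamma\theta=\max\{\gamma,\gamma^{2/3}L^{-1/6}\}\le1$. Since $\theta\ge1$ and $\theta^3\ge1/(\gamma\sqrt L)$, each of
$$\frac{\Gamma rL}{\gamma^2},\qquad\frac{\Gamma L}r,\qquad\frac{\Gamma\sqrt L}{r^2}$$
is at most $\theta\Gamma L/\gamma$. Substitute in (6), taking expectations in setting (a), and apply Theorem 2. The last assertion is Lemma 1. □

**Corollary 1.** *Let $d\ge6$, $p\ge3d^2$, $1\le R^2/\gamma^2\le\min\{d,\ln p\}$ and $m\ge\sqrt d\,(R/\gamma)\ln p$. Over all sets of at most $p$ base kernels and all distributions with $\lambda\ge1/2$ and $B\le m/\ln p$,*
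$$\sup\ \mathbb E\,\mathrm{est}^\gamma(\mathcal K_d)=\Theta\left(\sqrt{\frac{\sqrt d\,(R/\gamma)\ln p}m}\right).$$

*Proof.* Here $\theta=1$ and $R^2/\gamma^2\le\sqrt d\,R/\gamma$. Integrating Theorem 5(a) over $\delta$ gives the upper bound. The example of Theorem 1 satisfies the hypotheses, and $\ln(p/d)\ge\frac12\ln p$, which gives the lower bound. □

In this range the counting term $d\ln(ep/d)$ exceeds the true worst-case complexity by a factor of order $\sqrt d\,\gamma/R$.

## 6 TIGHTNESS AT SMALL MARGINS

When $R^2/\gamma^2>\ln p$, the main complexity term in Theorem 5 becomes $\Gamma(R/\gamma)^{4/3}(\ln p)^{5/6}$. Both exponents are necessary for compatible families. To show this, we attach a different low-rank matrix to each kernel from Section 4. The attached matrices separate the kernels, which lowers the compatibility constant.

**Theorem 6.** *There are absolute constants $c,C$ with the following property. Let $0<\gamma\le R$, $\Gamma\ge\theta R/\gamma$ and $p\ge C\Gamma^8$, and put $D=\theta\Gamma(R/\gamma)\ln p$. There are a measure $\mu$ on a finite set and a family $\mathcal K$ bounded by $R^2$ that is $(C\Gamma,p)$-compatible under $\mu$, with atoms of height at most $CD/\ln p$. For every $m$ and every learner $\hat f$, some distribution with marginal $\mu$ satisfies*
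$$\mathbb E\,\mathrm{err}(\hat f)-\inf_{f\in\mathcal F_{\mathcal K}}\mathrm{err}^\gamma(f)\ge c\min\{1,\sqrt{D/m}\}.$$
*The same lower bound holds for $\mathbb E\,\mathrm{est}^\gamma(\mathcal K)$ under some such distribution.*

*Proof.* Put $s=\gamma^{-2}$, so that $s\le\Gamma^2$. If $s\le L$, use Theorem 1 with $d=6\lceil\Gamma^2\rceil$, together with Lemma 1. Assume henceforth that $s>L$. By the choice of $C$, we may also assume $L\ge16$.

**Parameters.** Let $r=\gamma\theta=s^{-1/3}L^{-1/6}$. Then $D=\Gamma rsL$ and $rs\le\Gamma$. Also
$$L\le r^{-2}=rs\sqrt L\le\Gamma\sqrt L,$$
which implies $\Gamma r\ge1$. Set
$$g=\lfloor s\rfloor-2,\qquad k=4\lceil\Gamma r\rceil,\qquad q=\lfloor\sqrt L/2\rfloor,\qquad b=q^2,\qquad N=\lceil r^{-2}\rceil.$$
Let $\nu$ be a power of two in $[24\Gamma\sqrt L,\,48\Gamma\sqrt L)$. These choices give
$$cD\le gkb\le2D,\qquad N\le\nu,\qquad\nu N\ge24D.$$

The domain consists of $\mathcal X_0$, with $n=gk$ blocks and $Q=2^b$, and a set $\mathcal X_1$ of $2\nu$ further points. The measure $\mu$ spreads mass $1/2$ uniformly over each part.

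**Separated matrices.** A uniformly random $W\in\{\pm1\}^{\nu\times N}$ has $\mathbb E\|W^\top W\|_F^2\le2N\nu^2$. At least half of all such matrices therefore satisfy $\|W^\top W\|_F\le2\nu\sqrt N$.

By Hoeffding's inequality, a Hamming ball of relative radius $1/4$ contains at most a fraction $e^{-\nu N/8}$ of all sign matrices. Greedy selection from the good half yields at least $\frac12e^{\nu N/8}\ge2^{gkb}$ matrices, any two of which differ in at least a quarter of their entries. Assign a different one, $W_u$, to each $u\in(\{0,1\}^b)^n$.

Let $H$ consist of $N$ columns of a Hadamard matrix of order $\nu$, so that $H^\top H=\nu I$. Put
$$V_u=\begin{pmatrix}H\\W_u\end{pmatrix},\qquad T_u=\frac1NV_uV_u^\top .$$
Then $T_u$ is a kernel on $\mathcal X_1$ with unit diagonal. For $u\ne u'$,
$$\|T_u\|_F=\frac{\|\nu I+W_u^\top W_u\|_F}N\le\frac{3\nu}{\sqrt N},\qquad\|T_u-T_{u'}\|_F\ge\frac{\|H(W_u-W_{u'})^\top\|_F}N\ge\frac\nu{\sqrt N}.$$

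**The family.** Let $\kappa_u$ equal $\sum_tF_t\otimes F_t$ on $\mathcal X_0$, as in Section 4. Let it equal $(1+T_u)/2$ on $\mathcal X_1$, and zero between the two parts. Take $\mathcal K=\{\kappa_u\}$. On $\mathcal X_1$ we have $\|\cdot\|_\mu=\|\cdot\|_F/(4\nu)$, so
$$\|T_u\|_\mu\le r,\qquad\|\kappa_u-\kappa_{u'}\|_\mu\ge r/12\quad(u\ne u').\tag{7}$$

**Atoms.** On $\mathcal X_0$ use the normalized functions $\psi\otimes\psi$. Each had norm $1/(gk)$ before normalization. By (3), they represent $\sum_tF_t\otimes F_t$ with coefficient $\ell_1$ norm at most $k/2\le4\Gamma r$.

Divide $\mathcal X_1$ into at most $C\Gamma$ cells of size at most $q$. For each unordered pair of cells, including equal cells, consider the symmetric functions supported on that pair. These spaces are mutually orthogonal and have dimension at most $b$.

In each space, take as atoms a $1/2$-net of the unit sphere, of size at most $5^b$. Twice the absolute convex hull of this net contains the unit ball. By the Cauchy–Schwarz inequality over pairs of cells, $T_u$ has a representation with coefficient $\ell_1$ norm at most $C\Gamma\|T_u\|_\mu\le C\Gamma r$.

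Every difference $\kappa_u-\kappa_{u'}$ thus has a representation of $\ell_1$ norm at most $C\Gamma r$. By (7), this is at most $C\Gamma\|\kappa_u-\kappa_{u'}\|_\mu$. The number of atoms is at most $C\Gamma^45^b\le C\Gamma^4\sqrt p$, which is at most $p$ when the constant in the hypothesis on $p$ is large enough. Their height is at most $\max\{gk,4\nu\}\le CD/L$.

**Error.** The function $f_u=\gamma\sum_tF_t+\gamma\,\mathbb I_{\mathcal X_1}$ has a weight vector for $\kappa_u$ of squared norm $(g+2)\gamma^2\le1$. Under $\mathcal D_u$, its margin error is $(1-\varepsilon)/4$. Lemma 2 with $\pi=1/2$ gives excess error at least $\varepsilon/16$, and $n\ln Q=gkb\ln2\ge cD$. The assertion about $\mathrm{est}^\gamma$ follows as in Theorem 1. □

For $m\ge CD$, this example satisfies the height condition in Theorem 5(a), and the two theorems agree up to constants. The small-margin example is a general compatible family. It does not show that $\theta$ is necessary for $\mathcal K_d$.

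## 7 CONCLUSION

We have shown that the counting term for sparse signed MKL is necessary when $d\le R^2/\gamma^2$, for $d\ge6$ and $p\ge16d$. For well-conditioned base kernels in the range of Corollary 1, its optimal replacement is $\sqrt d\,(R/\gamma)\ln p$. The same upper bound is optimal for compatible families throughout the range of Theorem 6.

The main remaining question is whether the conditioning assumption can be removed. A positive answer would have consequences outside learning theory. Suppose that every $yy^\top$, $y\in\{\pm1\}^n$, is a combination of $t$ matrices from a fixed list of $q$ symmetric matrices. Write each listed matrix as a difference of two kernels, rescale these, and add the zero kernel so that the weights can sum to one. With $R=1$, the class $\mathcal F_{\mathcal K_{2t+1}}$ then contains every sign vector. Under uniform inputs and constant labels, its estimation error at $m=\lfloor n/2\rfloor$ is at least $1/2$.

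An unconditional complexity bound $O(\sqrt d\ln p)$ at $\gamma=R$ would therefore imply $t=\Omega(n^2/\ln^2q)$. This is a lower bound for linear data structures that answer vector–matrix–vector queries (see Dvir et al., 2019; Natarajan Ramamoorthy and Rashtchian, 2020). We know of no such bound with unrestricted real coefficients.

## References

H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, 81, 1981.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3, 2002.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20, 1970.

C. Cortes, M. Mohri, and A. Rostamizadeh. Generalization bounds for learning kernels. In *ICML*, 2010.

N. Cristianini, J. Shawe-Taylor, A. Elisseeff, and J. Kandola. On kernel-target alignment. In *NIPS*, 2001.

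V. H. de la Peña and S. J. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Annals of Probability*, 23, 1995.

Z. Dvir, A. Golovnev, and O. Weinstein. Static data structure lower bounds imply rigidity. In *STOC*, 2019.

E. Giné, R. Latała, and J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 2000.

Z. Hussain and J. Shawe-Taylor. Improved loss bounds for multiple kernel learning. In *AISTATS*, 2011.

Z. Hussain, J. Shawe-Taylor, and M. Marchand. A note on improved loss bounds for multiple kernel learning. arXiv:1106.6258, 2011 (revised version).

M. Kloft and G. Blanchard. The local Rademacher complexity of $\ell_p$-norm multiple kernel learning. In *NIPS*, 2011.

V. Koltchinskii and M. Yuan. Sparsity in multiple kernel learning. *Annals of Statistics*, 38, 2010.

G. R. G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. I. Jordan. Learning the kernel matrix with semidefinite programming. *JMLR*, 5, 2004.

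M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Maurer and M. Pontil. Structured sparsity and generalization. *JMLR*, 13, 2012.

S. Natarajan Ramamoorthy and C. Rashtchian. Equivalence of systematic linear data structures and matrix rigidity. In *ITCS*, 2020.

N. Srebro and S. Ben-David. Learning bounds for support vector machines with learned kernels. In *COLT*, 2006.

M. Talagrand. Sudakov-type minoration for Gaussian chaos processes. *Israel Journal of Mathematics*, 79, 1992.

S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3, 2009.

Y. Ying and C. Campbell. Generalization bounds for learning the kernel. In *COLT*, 2009.
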